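# Consistency and dimension independence of neural matrix operators via one complex variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural matrix operator (NEMO) approximates the reduced parameter-to-observable matrix of a linear inverse problem, so that the regularized solution is available in closed form. Pham, O'Leary-Roseberry, Ghattas and Willcox proved that the inversion error is controlled by the matrix error, and that ReLU networks attain algebraic rates which, for holomorphic maps, do not depend on the discretization dimension. Their proof imports three approximation theorems, two of which rest on the summability theory of Legendre expansions in infinitely many variables. This work gives a short, self-contained proof of the whole result. Consistency follows from one resolvent identity. The dimension-independent rates follow from Cauchy's inequality for a single function of one complex variable, together with a one-line count of monomials. The argument also lowers the stability constant by a factor of $3/2$ and raises the worst-case exponent on smoothness balls from $s-1$ to $s$, up to an arbitrarily small loss.

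## 1 Introduction

Our aim is an elementary and complete proof of the theorem that supports NEMO inversion [1, Theorem 2.1]. In that method, data depend linearly on an unknown source $q$ through an operator $\mathcal F(m)$, which in turn depends nonlinearly on a model parameter $m$. A network predicts a reduced matrix for $\mathcal F(m)$, and the source is recovered by regularized least squares. The theorem makes two assertions. First, the error in the recovered source is at most a constant times the error in the matrix. Second, for smooth $\mathcal F$, networks of size about $N$ achieve an error $\mathcal O(N^{-\alpha})$, even if $m$ is infinite-dimensional.

Most of the difficulty lies in the second assertion, which [1] obtains by citation. For Hölder maps it uses [2, Theorem 7.10], a form of Yarotsky's theorem [3]. For holomorphic maps it uses a worst-case bound and a mean-square bound of Herrmann, Schwab and Zech [4]. These follow the approach of [5, 6]: expand in tensorized Legendre polynomials, estimate each coefficient on its own polyellipse, prove that the estimates are $\ell^p$-summable, retain the largest terms, and emulate them by a network. A recent account of the polynomial part is [7, Section 2.2].

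We replace this analysis by an estimate of the entire remainder at once. Each coordinate receives an integer degree $\lambda_j$, and the map is restricted to the curve $z\mapsto c+(z^{\lambda_j}y_j)_j$. The Taylor polynomial in $z$, evaluated at $z=1$, is a sparse polynomial in $y$, and its error is bounded by a geometric series.

Several ingredients come from earlier work. The localization to finitely many small patches is that of Cohen and DeVore [8]. The closest result is by Li and Zhang [9], who showed that holomorphic maps nearly preserve algebraic decay of Kolmogorov widths. The insight that grouping coordinates avoids a loss in the exponent is theirs, and our improved exponents are a network counterpart of their theorem. Weighted homogeneous expansions are classical [10], weighted-degree index sets are standard (see [11]), and we count them by the device known as Rankin's trick. Approximate multiplication and the gluing of Taylor polynomials are due to Yarotsky [3]. The augmented least-squares system is also well known; see Saunders [12]. The facts we need from these works are proved here. Our contributions are:

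1. **A one-variable proof of the dimension-independent rates**, with no orthogonal polynomials, coefficient summability theorem, or best $N$-term selection.
2. **A single network construction** that yields the Hölder, worst-case holomorphic and mean-square holomorphic rates.
3. **An algebraic proof of consistency**, with the optimal constant.

Section 2 describes the setting and states the theorem. Section 3 compares the statement and proof with earlier ones, and Section 4 concludes. Appendix A collects notation, and Appendix B contains the complete proof.

## 2 Methods

Section 2.1 gives the problem and the smoothness assumptions of [1], Section 2.2 describes the approximant, and Section 2.3 states the result.

### 2.1 Problem Definition

Let $\mathcal Q$ be a real Hilbert space and $\mathcal F(m)\in\mathcal L(\mathcal Q,\mathbb R^d)$ for $m\in\mathcal M$. Fix data $\mathbf d\in\mathbb R^d$, a symmetric positive definite noise covariance $\Gamma$, and $\gamma>0$. The inverse problem is

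$$
\min_q\ \tfrac12\|\mathcal F(m)q-\mathbf d\|_{\Gamma^{-1}}^2+\tfrac\gamma2\|q\|_{\mathcal Q}^2. \tag{1}
$$

The source is restricted to the range of an isometry $\Phi_r:\mathbb R^{r_q}\to\mathcal Q$. The map to be approximated is therefore

$$
f(m)=\mathcal F(m)\Phi_r\in\mathbb R^{d\times r_q}.
$$

Its surrogate is $\mathbf F_\theta(\Psi_r^*m)$, where $\mathbf F_\theta$ is a network and $\Psi_r^*m=(m_1,\dots,m_{r_m})$ lists the first coefficients of $m$ in a fixed orthonormal basis. Rates are proved under either of two assumptions.

**Assumption 2.1.1 (Finite-dimensional $\mathcal M$).** Here $\mathcal M=[0,1]^{d_M}$ and $\Psi_r^*$ is the identity. For some $k\in\mathbb N_0$, $s\in[0,1]$ and $M>0$, the entries of $f$ lie in $C^{k,s}(\mathcal M)$ and satisfy $\sum_{i,l}\|f_{il}\|_{C^{k,s}}^2\le M^2$.

In the infinite-dimensional case, we identify the Hilbert space $\mathcal M$ with $\ell^2$ through its basis. Let $w_j>0$ satisfy $\sum_jw_j^p<\infty$ for every $p>1$, and put $\|m\|_{\mathcal M^t}^2=\sum_jw_j^{-2t}m_j^2$. For $\rho>0$ and $s>1/2$, define the cube and the ball

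$$
\mathcal C=\{m:|m_j|\le\rho w_j^s\text{ for all }j\},\qquad
\mathcal B=\{m:\|m\|_{\mathcal M^s}\le\rho\}\subset\mathcal C .
$$

**Assumption 2.1.2 (Infinite-dimensional $\mathcal M$).** The map $f$ extends holomorphically from $\mathcal C$ to an open set $O\supset\mathcal C$ in the complexification $\ell^2_{\mathbb C}$, and $\|f\|_F\le M$ on $O$ for some $M>0$.

This is the assumption of [1], except that $s>1$ is required there. The cube is compact because $\sum_jw_j^{2s}<\infty$. We may therefore fix $\eta\in(0,1]$ such that $O$ contains every point at distance less than $2\eta$ from $\mathcal C$.

### 2.2 Building NEMO: Weighted Taylor Polynomials

Choose a finite set $J$ of coordinates and a mesh size $h>0$. A *node* is a vector $c$ with $c_j\in h\mathbb Z$ for $j\in J$ and $c_j=0$ otherwise. We say that $m$ and $c$ are *near* each other if $|m_j-c_j|<h$ for all $j\in J$. The hat functions

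$$
\chi_c(m)=\prod_{j\in J}\big(1-|m_j-c_j|/h\big)_+
$$

are nonnegative, sum to one, and vanish unless $m$ is near $c$. Under both assumptions, our network emulates

$$
\sum_c\chi_c(m)\sum_{\nu\in\Lambda}a_{c,\nu}(m-c)^\nu, \tag{2}
$$

where $a_{c,\nu}$ is the real part of the Taylor coefficient $\partial^\nu f(c)/\nu!$.

For Hölder maps, $\Lambda=\{|\nu|\le k\}$ is fixed and the mesh is refined. For holomorphic maps, the mesh is fixed and $\Lambda=\{\sum_j\lambda_j\nu_j\le n\}$ grows with $n$. The degrees $\lambda_j$ are roughly $\log(1/w_j)$. The error is then of order $e^{-tn}$ on subsets of $\mathcal C$ that are bounded in $\mathcal M^t$, while the number of terms is $\mathcal O(e^{pn})$ for every $p>1$.

### 2.3 Subspace Inverse Problem

For $\mathbf F\in\mathbb R^{d\times r_q}$, let

$$
S(\mathbf F)=(\mathbf F^T\Gamma^{-1}\mathbf F+\gamma I)^{-1}\mathbf F^T\Gamma^{-1}\mathbf d .
$$

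The subspace solution of (1) is $\mathbf q_r^\star(m)=S(f(m))$, and the NEMO solution is $\mathbf q_r^\ddagger(m)=S(\mathbf F_\theta(\Psi_r^*m))$. Put $C_{\mathbf d}=\|\Gamma^{-1/2}\|_2\,\|\mathbf d\|_{\Gamma^{-1}}/\gamma$.

**Theorem 2.1 (Consistency and dimension independence).**

*(i) For any surrogate, and every $m$ at which both matrices are defined,*

$$
\|\mathbf q_r^\star(m)-\mathbf q_r^\ddagger(m)\|_2\le C_{\mathbf d}\,\|\mathbf F_\theta(\Psi_r^*m)-f(m)\|_F. \tag{3a}
$$

*If both matrices are measurable in $m$ and $\mu$ is a probability measure, then*

$$
\mathbb E_{m\sim\mu}\|\mathbf q_r^\star(m)-\mathbf q_r^\ddagger(m)\|_2\le C_{\mathbf d}\Big(\mathbb E_{m\sim\mu}\|\mathbf F_\theta(\Psi_r^*m)-f(m)\|_F^2\Big)^{1/2}. \tag{3b}
$$

*(ii) Under Assumption 2.1.1, for every $N\ge2$ there is a ReLU network of size at most $Cdr_qN\log N$ and depth at most $C\log N$ such that*

$$
\sup_{m\in\mathcal M}\|\mathbf q_r^\star(m)-\mathbf q_r^\ddagger(m)\|_2\le C\,C_{\mathbf d}\,M\,N^{-(k+s)/d_M}. \tag{4}
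$$

*The constant $C$ depends only on $d_M$ and $k$.*

*(iii) Under Assumption 2.1.2, let either $K=\mathcal C$ and $0<\alpha<s-\frac12$, or $K=\mathcal B$ and $0<\alpha<s$. For every $N\ge2$ there are a finite $r_m$ and a ReLU network of size at most $Cdr_qN$ and depth at most $C\log^3N$ such that*

$$
\sup_{m\in K}\|\mathbf q_r^\star(m)-\mathbf q_r^\ddagger(m)\|_2\le C\,C_{\mathbf d}\,M\,N^{-\alpha}. \tag{5}
$$

*The constant $C$ depends only on $(w_j)$, $s$, $\rho$, $\eta$ and $\alpha$.*

*The bounds (4) and (5) also hold for the matrix error $\|\mathbf F_\theta(\Psi_r^*m)-f(m)\|_F$, without the factor $C_{\mathbf d}$.*

The proof is in Appendix B. No discretization dimension enters (iii). In particular, all discretizations that satisfy Assumption 2.1.2 with common $M$ and $\eta$ share the same rate and constant. As in [1], the number $r_m$ of input coefficients grows with $N$.

## 3 Results

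### 3.1 Recovery of the original theorem

Part (i) contains both consistency statements of [1, Theorem 2.1]. The constant obtained in [1] is $\frac32C_{\mathbf d}$. Part (ii) is the finite-dimensional rate of [1, Appendix C.1], with the same size and depth.

In infinite dimensions, [1, Appendix C.1] gives two rates for networks of size $\mathcal O(N)$, with $s>1$ and any $\delta>0$:

- a uniform error $\mathcal O(N^{-(s-1)+\delta})$ on $\mathcal B$;
- a root-mean-square error $\mathcal O(N^{-(s-1/2)+\delta})$ for the product uniform measure on $\mathcal C$.

Both follow from the case $K=\mathcal C$ of (iii), because $\mathcal B\subset\mathcal C$ and a uniform bound controls every mean. One network thus serves for both, and for every probability measure on $\mathcal C$.

### 3.2 Sharpness in a scalar example

Take $d=r_q=1$ and $\Gamma=\gamma=\mathbf d=1$, so that $S(F)=F/(1+F^2)$. Since $S'(0)=1=C_{\mathbf d}$, the constant in (3a) cannot be reduced.

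Now take $w_j=1/j$ and $f(m)=\sum_jj^{-1/2-\delta}m_j$ with $\delta>0$. This bounded linear functional satisfies Assumption 2.1.2. A network of size at most $N$ reads at most $N$ coefficients, so it ignores some set $E\subset\{1,\dots,2N\}$ with $|E|=N$. The point $m=\rho(2N)^{-s}\mathbf 1_E$ satisfies

$$
\pm m\in\mathcal C,\qquad \pm m/\sqrt N\in\mathcal B,\qquad f(m)\ge\rho N(2N)^{-s-1/2-\delta}.
$$

The network has the same output at all four points. On the other hand, $\mathbf q_r^\star$ is odd, and $|\mathbf q_r^\star|\ge|f|/(1+M^2)$ on $\mathcal C$. The worst-case inversion error is therefore at least a constant times $N^{-(s-1/2)-\delta}$ on $\mathcal C$, and $N^{-s-\delta}$ on $\mathcal B$. Hence neither threshold in (iii) can be raised for networks that take the given basis coefficients as input.

### 3.3 Comparison to existing proofs

Table 1 compares our argument with that of [1], including the results that [1] cites.

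**Table 1: Ingredients of the two proofs.**

| Step | Proof in [1], with [2, 4] | Present proof |
|---|---|---|
| Consistency | Differentiation along a path, energy and singular value bounds, integration | One resolvent identity |
| Holomorphic remainder | Legendre coefficients estimated on polyellipses | Cauchy's inequality on one disc |
| Choice of terms | $\ell^p$-summability theorem and best $N$-term truncation | Explicit set, counted in (10) |
| Uniform and mean-square rates | Two estimates | One estimate |
| Networks | Separate Taylor and Legendre emulations, then depth matching | One emulation of (2) |

The main saving is in the holomorphic case. The width theorem of [9] also avoids Legendre expansions, but it uses multilinear Taylor forms, a polarization inequality, a dyadic block decomposition and a block truncation lemma, and it produces subspaces rather than networks. Proposition B.2.4 needs none of these tools. In the Hölder case, our argument is essentially Yarotsky's, and it takes only a few additional lines once (2) has been emulated.

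## 4 Conclusions

The consistency and dimension independence of NEMO inversion follow from a resolvent identity, Taylor's theorem, Cauchy's inequality and an explicit multiplication network. The same proof identifies the worst-case exponents $s-\frac12$ on the cube and $s$ on the ball.

We used two features of the setting of [1]. The outputs are finite-dimensional, whereas [4] also treats infinite-dimensional outputs. The map is bounded on a neighborhood in the Hilbert norm, whereas [7] studies a larger class that is bounded only on an $\ell^1$ neighborhood. We make no claim about those settings. As in [1], the theorem concerns the existence of networks and does not address their training.

## A Overview of notation

- **Norms.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\mathbf d\|_{\Gamma^{-1}}=\|\Gamma^{-1/2}\mathbf d\|_2$. The $C^{k,s}$ norm is the supremum of the absolute values of all partial derivatives of order at most $k$, plus the supremum of their $s$-Hölder quotients.
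- **Multi-indices.** A multi-index $\nu$ is a finitely supported sequence in $\mathbb N_0$. We put $|\nu|=\sum_j\nu_j$, $\nu!=\prod_j\nu_j!$, $y^\nu=\prod_jy_j^{\nu_j}$ and $\lambda\cdot\nu=\sum_j\lambda_j\nu_j$.
- **Networks.** A ReLU network alternates affine maps with the componentwise map $u\mapsto u_+=\max\{u,0\}$, and ends with an affine map. Its size is the number of nonzero weights and biases, its depth is the number of layers, and its width is the largest number of neurons in a layer.
- **Conventions.** Logarithms are natural, and empty products equal one.

## B Analysis of NEMO inversion

Section B.1 proves part (i) of Theorem 2.1. Section B.2 bounds the matrix error, which gives parts (ii) and (iii).

### B.1 Inverse problem errors

**Proposition B.1.1.** *For all $\mathbf F_0,\mathbf F_1\in\mathbb R^{d\times r_q}$,*

$$
\|S(\mathbf F_0)-S(\mathbf F_1)\|_2\le C_{\mathbf d}\|\mathbf F_0-\mathbf F_1\|_2 .
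$$

*Proof.* Put $X_i=\Gamma^{-1/2}\mathbf F_i$, $b=\Gamma^{-1/2}\mathbf d$ and $q_i=S(\mathbf F_i)$. The normal equations $\gamma q_i=X_i^T(b-X_iq_i)$ give

$$
W_i\begin{pmatrix}q_i\\ (b-X_iq_i)/\sqrt\gamma\end{pmatrix}=\begin{pmatrix}0\\ b\end{pmatrix},
\qquad
W_i=\sqrt\gamma\,I+\begin{pmatrix}0&-X_i^T\\ X_i&0\end{pmatrix}.
$$

The last matrix is skew-symmetric. Hence $v^TW_iv=\sqrt\gamma\|v\|_2^2$, so $W_i$ is invertible and $\|W_i^{-1}\|_2\le\gamma^{-1/2}$. Also $\|W_1-W_0\|_2=\|X_1-X_0\|_2$. The identity $W_0^{-1}-W_1^{-1}=W_0^{-1}(W_1-W_0)W_1^{-1}$ now yields

$$
\|q_0-q_1\|_2\le\gamma^{-1}\|X_1-X_0\|_2\|b\|_2\le C_{\mathbf d}\|\mathbf F_1-\mathbf F_0\|_2 .\qquad\square
$$

Since $\|\cdot\|_2\le\|\cdot\|_F$, this proves (3a). Integration and the Cauchy–Schwarz inequality give (3b).

### B.2 Approximation of $f$ by $\mathbf F_\theta$

We begin with Yarotsky's multiplication network [3] and use it to emulate (2).

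**Proposition B.2.1.** *For integers $D,L\ge1$, a ReLU network of width $\mathcal O(D)$ and depth $\mathcal O(DL)$ computes $u_1\cdots u_D$ on $[-1,1]^D$ with error at most $D4^{-L}$.*

*Proof.* The tent map $\tau(u)=2u_+-4(u-\frac12)_+$ sends $[0,1]$ to itself. On this interval, $\pi(u)=u(1-u)$ satisfies $4\pi=\tau+\pi\circ\tau$. Iterating this identity gives

$$
\operatorname{sq}(u):=u-\sum_{i=1}^L4^{-i}\tau^{\circ i}(u)=u^2+4^{-L}\pi(\tau^{\circ L}(u)).
$$

Thus $0\le\operatorname{sq}(u)\le1$ and $0\le\operatorname{sq}(u)-u^2\le4^{-L}$. The function $\operatorname{sq}$ is computed by $L$ hidden layers of three neurons, two for $\tau$ and one for the running sum. Using $|u|=u_++(-u)_+$, we see that

$$
u\otimes v=\operatorname{sq}(|u+v|/2)-\operatorname{sq}(|u-v|/2)
$$

is a network of bounded width and depth $\mathcal O(L)$. It maps $[-1,1]^2$ into $[-1,1]$ and differs from $uv$ by at most $4^{-L}$.

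Now form $(\cdots(u_1\otimes u_2)\cdots)\otimes u_D$, carrying the waiting inputs forward as $u=u_+-(-u)_+$. All factors lie in $[-1,1]$, so each step adds at most $4^{-L}$ to the error. $\square$

**Proposition B.2.2.** *Let $K$ be a bounded subset of $\mathbb R^{d_M}$ or $\ell^2$. Fix $J$ and $h$ as in Section 2.2, and let $G$ be the finite set of nodes near some point of $K$. Let $\Lambda$ be a finite set of multi-indices with $|\nu|\le n$, where $|J|+n\ge1$, and let $\varepsilon>0$. Suppose that real matrices $a_{c,\nu}$ with $\|a_{c,\nu}\|_F\le A$ satisfy, whenever $m\in K$ is near $c$,*

$$
\sup_j|m_j-c_j|\le1,\qquad \Big\|f(m)-\sum_{\nu\in\Lambda}a_{c,\nu}(m-c)^\nu\Big\|_F\le\varepsilon. \tag{6}
$$

*Put*

$$
T=|G||\Lambda|,\qquad D=|J|+n,\qquad L=\lceil\log(2+ADT/\varepsilon)\rceil .
$$

*Then a ReLU network of depth $\mathcal O(DL)$ and size $\mathcal O(dr_qTD^3L)$, reading finitely many coordinates, approximates $f$ uniformly on $K$ with Frobenius error at most $2\varepsilon$. The implied constants are absolute.*

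*Proof.* For $m\in K$, the sum (2) over $c\in G$ is a convex combination of matrices within $\varepsilon$ of $f(m)$. It is therefore within $\varepsilon$ of $f(m)$.

In each of its $T$ terms $\chi_c(m)(m-c)^\nu$, clip every factor $m_j-c_j$ of the monomial to $[-1,1]$, using $u\mapsto(u+1)_+-(u-1)_+-1$. This changes nothing on $K$, because either $\chi_c(m)=0$ or the first condition in (6) applies. The factors of $\chi_c$ are computed by $(1-|u|)_+=(u+1)_+-2u_++(u-1)_+$. After padding with ones, each term is a product of exactly $D$ factors in $[-1,1]$, each computed from at most one coordinate by at most three neurons.

Apply Proposition B.2.1 to each product. The resulting $T$ networks have a common depth $\mathcal O(DL)$ and width $\mathcal O(D)$, so each has size $\mathcal O(D^3L)$. Run them in parallel and combine their outputs with the coefficients $a_{c,\nu}$, which takes $\mathcal O(dr_qTD)$ weights. The additional error is at most $ATD4^{-L}\le\varepsilon$. $\square$

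#### Finite-dimensional $\mathcal M$

**Proposition B.2.3.** *Under Assumption 2.1.1, for every $N\ge2$ a ReLU network of size at most $Cdr_qN\log N$ and depth at most $C\log N$ approximates $f$ uniformly with Frobenius error at most $CMN^{-(k+s)/d_M}$, where $C=C(d_M,k)$.*

*Proof.* Take $K=[0,1]^{d_M}$, $J=\{1,\dots,d_M\}$ and $h=1/\lceil N^{1/d_M}\rceil$. Then $G\subset K$ and $|G|\le3^{d_M}N$. Let $n=k$, $\Lambda=\{|\nu|\le k\}$ and $a_{c,\nu}=\partial^\nu f(c)/\nu!$, so that we may take $A=M$.

Suppose that $m\in K$ is near $c$. By Taylor's theorem, the remainder for an entry $f_{il}$ equals

$$
\sum_{|\nu|=k}\frac{(m-c)^\nu}{\nu!}\big(\partial^\nu f_{il}(\xi)-\partial^\nu f_{il}(c)\big)
$$

for some $\xi$ on the segment from $c$ to $m$ (with $\xi=m$ if $k=0$). Its modulus is at most $(d_Mh)^k(\sqrt{d_M}\,h)^s\|f_{il}\|_{C^{k,s}}$. Hence (6) holds with $\varepsilon=d_M^{k+1}Mh^{k+s}$. Apply Proposition B.2.2, in which $T=\mathcal O(N)$, $D=d_M+k$ and $L=\mathcal O(\log N)$. $\square$

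Together with (3a), this proves part (ii).

#### Infinite-dimensional $\mathcal M$

Given integers $\lambda_j\ge1$ tending to infinity, define the finite sets

$$
\Lambda_n=\{\nu:\lambda\cdot\nu\le n\},\qquad n\ge1 .
$$

Every $\nu\in\Lambda_n$ has $|\nu|\le n$. The following estimate takes the place of the summability theory.

**Proposition B.2.4.** *Let $f$ be holomorphic with $\|f\|_F\le M$ on the open ball of radius $\eta\le1$ about $c$ in $\ell^2_{\mathbb C}$, and put $a_\nu=\partial^\nu f(c)/\nu!$. If $R>1$ and $\sum_jR^{2\lambda_j}|y_j|^2<\eta^2$, then*

$$
\Big\|f(c+y)-\sum_{\nu\in\Lambda_n}a_\nu y^\nu\Big\|_F\le\frac{MR^{-n}}{R-1}. \tag{7}
$$

*Moreover, $\|a_\nu\|_F\le M(n/\eta)^n$ for every $\nu\in\Lambda_n$.*

*Proof.* Truncating $y$ preserves the hypothesis, and the left side of (7) is continuous in $y$. We may therefore assume that $y$ has finite support. The function

$$
g(z)=f\big(c+(z^{\lambda_j}y_j)_j\big)=\sum_{i\ge0}g_iz^i
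$$

is holomorphic and bounded by $M$ on the disc $|z|<R$. Cauchy's inequality gives $\|g_i\|_F\le MR^{-i}$. Substituting the curve, for small $z$, into the Taylor series of $f$ in the finitely many variables involved shows that $g_i=\sum_{\lambda\cdot\nu=i}a_\nu y^\nu$. Since $g(1)=f(c+y)$, the left side of (7) equals $\|\sum_{i>n}g_i\|_F$, and summing the geometric series proves (7).

For the last claim, $\nu\in\Lambda_n$ involves at most $n$ variables. The open polydisc of radius $\eta/n$ about $c$ in those variables lies in the ball. Cauchy's inequality there gives $\|a_\nu\|_F\le M(n/\eta)^{|\nu|}\le M(n/\eta)^n$. $\square$

**Proposition B.2.5.** *Under Assumption 2.1.2, let $0<\alpha<t$, and let $K\subset\mathcal C$ satisfy $\|m\|_{\mathcal M^t}\le B$ for all $m\in K$. For every $N\ge2$, a ReLU network of size at most $Cdr_qN$ and depth at most $C\log^3N$, reading finitely many coordinates, approximates $f$ uniformly on $K$ with Frobenius error at most $CMN^{-\alpha}$. The constant $C$ depends only on $(w_j)$, $t$, $B$, $\eta$ and $\alpha$.*

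*Proof.* **Choice of mesh and degrees.** Put $R=e^t$ and fix $p$ with $1<p<t/\alpha$. Choose $\kappa>0$ with $R\kappa^tB\le\eta/2$. Let $J$ be the finite set $\{j:w_j\ge\kappa\}$, and choose $h>0$ with $Rh\sqrt{|J|}\le\eta/2$. Set $\lambda_j=1$ for $j\in J$ and $\lambda_j=\lceil\log(\kappa/w_j)\rceil$ otherwise. These are positive integers tending to infinity, and

$$
\kappa/w_j\le e^{\lambda_j}\le e\kappa/w_j\qquad(j\notin J). \tag{8}
$$

None of these choices depends on $N$. Since $|m_j|\le Bw_j^t$ on $K$, the number of nodes satisfies $|G|\le\prod_{j\in J}(2Bw_j^t/h+3)\le C$.

**Error.** If $m\in K$ is near $c$, the upper bound in (8) gives

$$
\sum_jR^{2\lambda_j}(m_j-c_j)^2\le R^2h^2|J|+R^2\kappa^{2t}\sum_{j\notin J}w_j^{-2t}m_j^2\le\frac{\eta^2}{2}. \tag{9}
$$

In particular $\|m-c\|_{\ell^2}<\eta\le1$, so the ball of radius $\eta$ about $c$ lies in $O$. Apply Proposition B.2.4 with $y=m-c$. Because $f(m)$ and $y$ are real, passing to the real parts of the coefficients does not increase the error. For each $n\ge1$, the hypotheses of Proposition B.2.2 therefore hold with

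$$
\Lambda=\Lambda_n,\qquad \varepsilon=\frac{Me^{-tn}}{R-1},\qquad A=M(n/\eta)^n .
$$

**Number of terms.** Summing one geometric series for each coordinate gives

$$
|\Lambda_n|\le\sum_\nu e^{p(n-\lambda\cdot\nu)}=e^{pn}\prod_j\big(1-e^{-p\lambda_j}\big)^{-1}\le Ce^{pn}. \tag{10}
$$

The product converges because the lower bound in (8) gives $\sum_je^{-p\lambda_j}\le|J|+\kappa^{-p}\sum_jw_j^p<\infty$.

**Network.** In Proposition B.2.2 we now have $T\le Ce^{pn}$, $D\le Cn$ and $L\le Cn^2$. The network has error at most $CMe^{-tn}$, depth at most $Cn^3$ and size at most $Cdr_qn^5e^{pn}$. Take $n=\lceil(\alpha/t)\log N\rceil$. Then $e^{-tn}\le N^{-\alpha}$ and $n\le C\log N$. Since $p\alpha/t<1$, we also have

$$
n^5e^{pn}\le C(\log N)^5N^{p\alpha/t}\le CN .\qquad\square
$$

*Proof of Theorem 2.1(iii).* For $K=\mathcal B$, apply Proposition B.2.5 with $t=s$ and $B=\rho$. For $K=\mathcal C$, choose $t$ with $\alpha<t<s-\frac12$ and apply it with $B^2=\rho^2\sum_jw_j^{2(s-t)}$, which is finite because $2(s-t)>1$. In either case, take $r_m$ large enough to include every coordinate that the network reads. This gives the bound on the matrix error, and (3a) then gives (5). $\square$
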